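# Parallel Successive Convex Approximation for Nonsmooth Quadratic Problems: The Square-Root Barrier of the Cyclic Rule and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel successive convex approximation (PSCA) for the sum of a strongly convex quadratic and a separable convex, possibly nonsmooth, function of $n$ scalar variables. At most $q$ variables are updated per iteration. The Hessian has unit diagonal and spectrum in $[\lambda,\Lambda]$, the diagonal of its inverse is bounded by $v$, and $q\le n/\Lambda$.

For fixed $\Lambda\ge3$ and $10\le v\le1/\lambda$, we determine the worst-case iteration complexity of the cyclic rule up to logarithmic factors. It is $(n/q)\sqrt{v/\lambda}+\sqrt{n/q}\,/\lambda$, even with the best partition, constant step-size and twice continuously differentiable approximation functions, provided these are chosen independently of the nonsmooth term. The gain from $q$ processors therefore drops from linear to square-root order.

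We then remove this barrier. If each group of variables is updated twice in a row, first with a long step and then with a short one, $\widetilde O\big((n/q)\Lambda\sqrt{v/\lambda}+\Lambda/\lambda\big)$ iterations suffice. The method uses no momentum, and no pass increases the objective. For bounded $\Lambda$ and $v$, it matches the iteration count of the constant-step proximal gradient method, up to logarithms, while updating only a $\sqrt\lambda$ fraction of the variables per iteration. The rates extend locally to non-convex problems, near stationary points with a positive definite reduced Hessian.

## 1 Introduction

This paper concerns composite problems of the form

$$
\min_{x\in\mathbb R^n}\quad h(x)\triangleq f(x)+g(x),\qquad g(x)\triangleq\sum_{i=1}^n g_i(x_i). \tag{1}
$$

Each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, so interval constraints are included in $g$. Except in Section 3.2,

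$$
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A_{ii}=1,\qquad 0\prec\lambda I\preceq A\preceq\Lambda I,\qquad \max_i\,(A^{-1})_{ii}\le v. \tag{2}
$$

The unit diagonal is obtained by rescaling the variables. Examples include the elastic net, the Lasso with independent columns, and box-constrained quadratic programs.

The choice $v=1/\lambda$ is always valid, but $v$ can be much smaller. In regression, the best $v$ is the largest variance inflation factor. If $A$ dominates a fixed multiple of the Dirichlet Laplacian of a three-dimensional grid, then $v=O(1)$ however small $\lambda$ is, because the lattice Green's function is bounded.

Razaviyayn, Hong, Luo and Pang [1], building on [2], proposed the PSCA algorithm for (1). It updates a group of variables simultaneously, using convex approximations of $f$ that need not be upper bounds. The groups are selected cyclically or at random. In their Lasso experiments the cyclic rule could outperform the randomized one. The benefit of additional processors was less than linear, which they attributed to communication. Their bounds leave open how many processors the cyclic rule can use when communication is free.

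For the randomized rule, the speed-up is linear up to about $n/\Lambda$ processors [3, 4], and the number of passes through the variables is of order $1/\lambda$. The general bounds for cyclic methods are no better [5, 6, 7, 10], and a bad order can be far worse [8]. Reshuffling in every pass also has worst-case complexity of order $1/\lambda$ [9]. Advantages of the cyclic rule are known for structured matrices [11]. In particular, over-relaxation gives order $1/\sqrt\lambda$ for linear systems that are consistently ordered or of Stieltjes type [12, 13]. The closest earlier work is that of Oswald and Zhou [7]. They use shuffling and matrix paving to remove a logarithm from the serial, unconstrained bound, which remains at least of order $1/\lambda$.

We prove the following results. Here $q\le n/\Lambda$ bounds the number of variables updated per iteration, and $\widetilde O$ hides logarithmic factors.

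- **Complexity of the cyclic rule.** For every matrix in (2), a randomly constructed partition makes cyclic PSCA converge in $\widetilde O\big((n/q)\Lambda\sqrt{v/\lambda}+\sqrt{\Lambda n/q}\,/\lambda\big)$ iterations. This holds with high probability, for all $b$ and $g$ simultaneously (Theorem 3(a)).
- **A matching lower bound.** For $\Lambda=3$ and $10\le v\le1/\lambda$, both terms are necessary. The bound covers all partitions, constant step-sizes and twice continuously differentiable approximation functions that do not depend on $g$ (Theorem 4). In the worst case, linear speed-up thus ends near $q=n\lambda v$.
- **A method that breaks the lower bound.** Visiting each group twice in succession gives $\widetilde O\big((n/q)\Lambda\sqrt{v/\lambda}+\Lambda/\lambda\big)$ iterations (Theorem 3(b)). This bound decreases like $1/q$ until it reaches the iteration count of the fully parallel, constant-step proximal gradient method.
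- **Non-convex problems.** The same rates hold locally for non-convex $f$ and general approximation functions, under second-order conditions (Theorem 2).

These results concern descent methods whose only state is the current point. Momentum methods [15, 16] lie outside this class; for instance, $\widetilde O((n/q)\sqrt{\Lambda/\lambda})$ iterations suffice with [15]. The proximal gradient method with silver step-sizes [14] uses no momentum and needs about $(\Lambda/\lambda)^{0.787}$ passes, but its long steps need not decrease the objective.

Several ingredients are borrowed. Our two step-sizes are a Chebyshev pair, as in [17]. Converting a frequency-domain inequality into a Lyapunov function is standard in control theory; see [18] for its use in optimization. Paving was applied to block methods in [19], and scheduling by random priorities comes from [20].

## 2 Parallel Successive Convex Approximation with Repeated Visits

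At iteration $r$, PSCA selects a set $S^r$ and performs

$$
\widehat x_i^r=\arg\min_{x_i}\ \widetilde f_i(x_i,x^r)+g_i(x_i),\qquad x_i^{r+1}=x_i^r+\gamma(\widehat x_i^r-x_i^r),\qquad i\in S^r.
$$

The other variables do not change. We call the approximation functions *standard* if they satisfy the three assumptions of [1]:

- $\widetilde f_i(\cdot,y)$ is continuously differentiable and uniformly strongly convex;
- $\nabla_{x_i}\widetilde f_i(y_i,y)=\nabla_if(y)$;
- $\nabla_{x_i}\widetilde f_i(x_i,\cdot)$ is uniformly Lipschitz continuous.

Under the cyclic rule, $S^r$ runs repeatedly through an ordered partition $\mathcal T_0,\dots,\mathcal T_{m-1}$ of $\{1,\dots,n\}$ into *groups*. A *visit with curvature* $\tau>0$ is one PSCA iteration on a group, with $\gamma=1$ and the standard approximation

$$
\widetilde f_i(x_i,y)=\nabla_if(y)(x_i-y_i)+\tfrac\tau2(x_i-y_i)^2 .
$$

For $\tau<1$ this approximation underestimates the curvature of $f$, and the step is over-relaxed.

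> **Algorithm 1** (cyclic PSCA with single or double visits)
>
> Choose an ordered partition, a parameter $\delta>0$, a point $x^{(0)}\in\operatorname{dom}h$, and one of the two variants below.
>
> To obtain $x^{(k+1)}$ from $x^{(k)}$, do the following for $\ell=0,\dots,m-1$.
>
> - *Single visits:* visit $\mathcal T_\ell$ with curvature $\frac12+\delta$.
> - *Double visits:* visit $\mathcal T_\ell$ with curvature $1-a$, and then again with curvature $1+a$, where $a\triangleq\sqrt{(1-\delta)/2}$.

The transition from $x^{(k)}$ to $x^{(k+1)}$ is a *pass*. The first variant is the cyclic rule of [1], run beyond the step-size range analyzed there. The second alternates between two approximation functions.

The partition enters the analysis through two numbers. For a ranking $\pi\in\mathbb R^n$, with ties allowed, and a symmetric matrix $M$, define the skew-symmetric matrix

$$
\operatorname{sk}_\pi(M)_{ij}\triangleq\operatorname{sign}(\pi_i-\pi_j)\,M_{ij}.
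$$

Let $\pi_i$ be the index of the group containing $i$. Write $A=B+L+L^\top$, where $B$ keeps the entries with $\pi_i=\pi_j$ and $L$ keeps those with $\pi_i>\pi_j$. With $\|z\|_A^2\triangleq z^*Az$, set

$$
E\triangleq B-I,\qquad K\triangleq L-L^\top=\operatorname{sk}_\pi(A),\qquad 
\rho\triangleq\max_{0\ne z\in\mathbb C^n}\frac{|z^*Kz|}{\|z\|\,\|z\|_A}.
$$

Fix any numbers $\eta\ge\|E\|$ and $\chi\ge\rho+\sqrt\Lambda$. The first measures the coupling between variables updated together, and the second measures the effect of the order. We call $\delta>0$ *admissible* if

$$
\delta\ge\eta\quad\text{(single visits)},\qquad\qquad 6\eta^2\le\delta\le\tfrac12\quad\text{(double visits)}. \tag{3}
$$

The gain of double visits comes from the square in (3). When $g=0$, two visits multiply the gradient of the group by $(E^2-a^2I)/(1-a^2)$, which has no term linear in $E$. The next section shows that this cancellation remains effective for every $g$.

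## 3 Convergence Analysis: A Given Partition

### 3.1 Convex Case

Let $x^\star$ be the minimizer of $h$, and consider one pass from $x\in\operatorname{dom}h$ to $x^+$ with admissible $\delta$. Write

$$
d=x^+-x,\qquad e=x-x^\star,\qquad \Delta=h(x)-h(x^\star),\qquad D=h(x)-h(x^+).
$$

Define $e^+$ and $\Delta^+$ in the same way at $x^+$. Since $f$ is quadratic, every $w\in\partial h(x^+)$ satisfies

$$
h(z)\ge h(x^+)+\langle w,z-x^+\rangle+\tfrac12\|z-x^+\|_A^2\qquad\forall z. \tag{4}
$$

For double visits we need more notation. Let $d'$ and $d''$ collect the displacements of all first and all second visits, so that $d=d'+d''$. Let $s'\in\partial g(x+d')$ and $s''\in\partial g(x^+)$ collect the subgradients in the corresponding optimality conditions. Put

$$
\sigma\triangleq s'-s'',\qquad Q\triangleq(I-E)^{-1},\qquad \langle y,z\rangle_Q\triangleq y^\top Qz .
$$

By (3), we have $\eta<0.29$, $\frac12\le a<0.71$ and $\frac23I\preceq Q\preceq\frac32I$. The matrices $B$, $E$ and $Q$ commute.

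**Lemma 1.** *There is $w\in\partial h(x^+)$ with the following property.*

- *For single visits, $2w=(A-K-F)d$ with $F\triangleq2\delta I-E$.*
- *For double visits, $w=\nabla f(x^+)+s''$ and, with $F\triangleq(\delta I+E^2)Q$,*

$$
d''=Q\big(\sigma-(aI+E)d\big),\qquad 2w=(A-K-F)d-2(aI-E)Q\sigma. \tag{5}
$$

**Proof.** The vector $y\triangleq\nabla f(x)+Ld$ collects the partial derivatives that the groups see when their turns begin. Since $2L=A-B+K$,

$$
2\nabla f(x^+)=2y+(A+B-K)d. \tag{6}
$$

For single visits, optimality gives $y+s+(\frac12+\delta)d=0$ with $s\in\partial g(x^+)$. As $(1+2\delta)I=B+F$, the claim follows from (6) with $w=\nabla f(x^+)+s$.

For double visits, optimality gives

$$
y+s'+(1-a)d'=0,\qquad y+Bd'+s''+(1+a)d''=0 .
$$

Subtracting and substituting $d'=d-d''$ yields $\sigma=(aI+E)d+(I-E)d''$, which is the first identity in (5). The second optimality condition then becomes

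$$
y+s''+Bd=-(aI-E)d''=(a^2I-E^2)Qd-(aI-E)Q\sigma .
$$

Finally, $2(a^2I-E^2)Q=(I-E^2)Q-(\delta I+E^2)Q=B-F$. Together with (6), this proves the second identity. ∎

**Lemma 2 (Sufficient Descent).** *For single visits, $D\ge\frac\delta2\|d\|^2$. For double visits, $D\ge\frac\delta6\|d\|^2+\frac13\|\sigma\|^2$.*

**Proof.** Apply (4) with $z=x$, and use $\langle Kd,d\rangle=0$. For single visits this gives $D\ge\frac12\langle Fd,d\rangle$, and $F\succeq\delta I$ by (3). For double visits it gives

$$
D\ge\tfrac\delta2\|d\|_Q^2+\tfrac12\|Ed\|_Q^2+\langle\sigma,(aI-E)d\rangle_Q .
$$

Monotonicity of $\partial g$ implies $\langle\sigma,d''\rangle\le0$. By (5), this means $\langle\sigma,(aI+E)d\rangle_Q\ge\|\sigma\|_Q^2$. Therefore

$$
\langle\sigma,(aI-E)d\rangle_Q\ge\|\sigma\|_Q^2-2\langle\sigma,Ed\rangle_Q\ge\tfrac12\|\sigma\|_Q^2-2\|Ed\|_Q^2 .
$$

Moreover, $\frac32\|Ed\|_Q^2\le\frac32\eta^2\|d\|_Q^2\le\frac\delta4\|d\|_Q^2$. Hence $D\ge\frac\delta4\|d\|_Q^2+\frac12\|\sigma\|_Q^2$, and $Q\succeq\frac23I$ completes the proof. ∎

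The coefficient of $\|\sigma\|^2$ does not shrink with $\delta$. Thus, whenever the nonsmooth term disturbs the cancellation between the two visits, the objective decreases enough to pay for it. The next lemma makes this precise.

**Lemma 3 (Cost-to-go Estimate).** *For both variants,*

$$
\Delta^++\tfrac12\|e^+\|_A^2\le\tfrac12\langle(A-K)d,e^+\rangle+4\sqrt{\delta D}\,\|e^+\|+\|d\|^2 . \tag{7}
$$

**Proof.** For single visits, apply (4) with $z=x^\star$. The claim follows from $\frac12\|Fd\|\le\frac32\delta\|d\|\le\frac32\sqrt{2\delta D}$.

For double visits, $s'$ is an approximate subgradient at $x^+$. Indeed, for every $z$,

$$
g(z)\ge g(x^+-d'')+\langle s',z-x^++d''\rangle\ge g(x^+)+\langle s',z-x^+\rangle+\langle\sigma,d''\rangle ,
$$

where the second inequality uses $s''\in\partial g(x^+)$. Average this inequality, with weight $a$, and the subgradient inequality for $s''$, with weight $1-a$. Add the exact expansion of $f$ at $x^+$ and set $z=x^\star$. The result is

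$$
\Delta^++\tfrac12\|e^+\|_A^2\le\langle w+a\sigma,e^+\rangle-a\langle\sigma,d''\rangle .
$$

Since $(aI-E)Q=aI-(1-a)EQ$, identity (5) gives

$$
w+a\sigma=\tfrac12(A-K)d-\tfrac12Fd+(1-a)EQ\sigma .
$$

Here $\|F\|\le2\delta$ and $(1-a)\|Q\|\le1$. By Lemma 2 and (3), the last two terms have total norm at most

$$
\delta\|d\|+\eta\|\sigma\|\le\big(\sqrt6+1/\sqrt2\big)\sqrt{\delta D}\le4\sqrt{\delta D}.
$$

Finally, (5) also gives

$$
-\langle\sigma,d''\rangle=\langle\sigma,(aI+E)d\rangle_Q-\|\sigma\|_Q^2\le\tfrac14\|(aI+E)d\|_Q^2\le\|d\|^2 .\qquad∎
$$

Bounding $\langle Kd,e^+\rangle$ by $\|K\|\|d\|\|e^+\|$ would lose the benefit of a small $\rho$. The next lemma allows us to telescope most of this term instead.

**Lemma 4.** *There is a real matrix $J$ such that $K=J-J^\top$ and $\|Jz\|\le\frac\rho2\|z\|_A$ for all $z\in\mathbb R^n$.*

**Proof.** We use the spectral factorization theorem [21]. It states that a square real matrix polynomial $\Phi$ that satisfies $\Phi(-s)^\top=\Phi(s)$, and is positive semidefinite on the imaginary axis, equals $W(-s)^\top W(s)$ for a real matrix polynomial $W$.

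The polynomial $\Phi(s)=A+sK-\frac{\rho^2}4s^2I$ qualifies. Indeed, for imaginary $s$, the definition of $\rho$ gives

$$
z^*\Phi(s)z\ge\big(\|z\|_A-\tfrac\rho2|s|\,\|z\|\big)^2 .
$$

Comparing leading coefficients shows that $W(s)=W_0+sW_1$. Hence

$$
W_0^\top W_0=A,\qquad W_1^\top W_1=\tfrac{\rho^2}4I,\qquad W_0^\top W_1-W_1^\top W_0=K .
$$

Take $J=-W_1^\top W_0$. ∎

**Theorem 1.** *Assume (2), let $\delta$ be admissible, and define $T\triangleq17\,(\chi^2/\delta+\delta/\lambda)$. For both variants of Algorithm 1, the sequence $h(x^{(k)})$ is non-increasing and*

$$
h(x^{(k)})-h(x^\star)\le2\,(1+1/T)^{-k}\,\big(h(x^{(0)})-h(x^\star)\big).
$$

**Proof.** Monotonicity follows from Lemma 2. Let $V\triangleq\frac12\langle Je,e\rangle$, and let $V^+$ be its value at $x^+$. Since $A-K=(A+2J^\top)-(J+J^\top)$ and $e=e^+-d$,

$$
\tfrac12\langle(A-K)d,e^+\rangle=V-V^+-\tfrac12\langle Jd,d\rangle+\langle d,(\tfrac12A+J)e^+\rangle .
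$$

Lemma 4 and Young's inequality give

$$
\begin{aligned}
\tfrac12|\langle Jd,d\rangle|&\le\tfrac14\rho\sqrt\Lambda\,\|d\|^2\le\tfrac1{16}\chi^2\|d\|^2,\\
\langle d,(\tfrac12A+J)e^+\rangle&\le\tfrac12\chi\|d\|\|e^+\|_A\le\tfrac14\|e^+\|_A^2+\tfrac14\chi^2\|d\|^2,\\
4\sqrt{\delta D}\,\|e^+\|&\le\tfrac14\|e^+\|_A^2+16\,\delta D/\lambda .
\end{aligned}
$$

Insert these bounds in (7), and use $\chi\ge1$ and $\|d\|^2\le6D/\delta$. We obtain

$$
\Delta^+\le V-V^++T_0D,\qquad T_0\triangleq8\chi^2/\delta+16\delta/\lambda\ \ge\ 22\chi/\sqrt\lambda .
$$

Thus $\Psi\triangleq V+T_0\Delta$ satisfies $\Psi-\Psi^+\ge\Delta^+$. Because $\|e\|_A^2\le2\Delta$,

$$
|V|\le\frac\rho4\|e\|\|e\|_A\le\frac{\chi}{2\sqrt\lambda}\Delta\le\frac{T_0}{44}\Delta .
$$

Hence $\frac{43}{44}T_0\Delta\le\Psi\le\frac{45}{44}T_0\Delta\le T\Delta$. It follows that $(1+1/T)\Psi^+\le\Psi$, and iterating proves the theorem. ∎

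### 3.2 Non-convex Case

Now let $f$ be a smooth, possibly non-convex, function. For a stationary point $x^\star$ of (1), define

$$
\mathcal I\triangleq\{\,i:\ -\nabla_if(x^\star)\notin\operatorname{int}\partial g_i(x_i^\star)\,\}.
$$

**Theorem 2.** *Run Algorithm 1 with general standard approximation functions and $\gamma=1$. Assume the following.*

- *The function $f$ is twice continuously differentiable near $x^\star$, and $\mathcal I\ne\emptyset$.*
- *The matrix $A\triangleq\nabla^2f(x^\star)_{\mathcal I\mathcal I}$ has unit diagonal and spectrum in $[\lambda,\Lambda]$, where $\lambda>0$.*
- *The parameter $\delta$ is admissible for $A$ and the partition restricted to $\mathcal I$.*
- *For $i\in\mathcal I$, the derivative $\partial^2\widetilde f_i/\partial x_i^2$ is continuous near $(x_i^\star,x^\star)$. At that point it equals the curvature prescribed for the visit.*

*Then every run that starts close enough to $x^\star$ converges to $x^\star$. With $T$ as in Theorem 1,*

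$$
\limsup_{k\to\infty}\|x^{(k)}-x^\star\|^{2/k}\le\theta\triangleq(1+1/T)^{-1}.
$$

**Proof.** The best responses are Lipschitz continuous [1, Lemma 1] and fix $x^\star$. Hence all points within a pass from $x$ are at distance $O(\|x-x^\star\|)$ from $x^\star$.

If $i\notin\mathcal I$ and $y$ is near $x^\star$, then $-\nabla_{x_i}\widetilde f_i(x_i^\star,y)\in\partial g_i(x_i^\star)$, so the best response is exactly $x_i^\star$. This is the usual identification argument; compare [25]. After one pass we may therefore restrict attention to the variables in $\mathcal I$.

On these variables, replace $f$ by its second-order Taylor polynomial at $x^\star$. The resulting problem has the form (1)–(2) and has minimizer $x^\star$. Let $G$ be its pass map under Algorithm 1. This map is Lipschitz continuous and fixes $x^\star$. In Lemma 1 we have $w=O(\|e\|)$, so $\Delta^+\le\langle w,e^+\rangle=O(\|e\|^2)$. Applying Theorem 1 from the second pass onward gives a constant $C_0$ such that

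$$
\|G^k(x)-x^\star\|^2\le C_0\,\theta^k\|x-x^\star\|^2\qquad\forall k\ge1 .
$$

In an actual visit from $y$ with prescribed curvature $\tau$, gradient consistency gives

$$
\nabla_{x_i}\widetilde f_i(\widehat x_i,y)=\nabla_if(x^\star)+\big(A(y-x^\star)\big)_i+\tau(\widehat x_i-y_i)+o(\|y-x^\star\|).
$$

Proximal maps are nonexpansive. So, for each fixed $k$, the result of $k$ actual passes is $G^k(x)+o(\|x-x^\star\|)$.

Given $\theta'\in(\theta,1)$, choose $k$ with $C_0\theta^k<\theta'^{\,k}$. On a small ball around $x^\star$, every $k$ actual passes multiply the squared distance by at most $\theta'^{\,k}$. This proves convergence, and letting $\theta'\downarrow\theta$ gives the rate. ∎

**Remark 1.** Strict complementarity is not assumed. For a Lasso problem with more columns than rows, Theorem 2 applies whenever the columns indexed by $\mathcal I$ are independent.

## 4 Convergence Analysis: Iteration Complexity

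We return to (2) and construct a partition for which both $\eta$ and $\chi$ are small. Fix an integer $1\le q\le n/\Lambda$ and a failure probability $\beta\in(0,\frac12]$. Define

$$
p\triangleq\lceil n/q\rceil,\qquad \mu\triangleq\sqrt{\Lambda/p}\le1,\qquad \mathcal L\triangleq\log\frac{2n}{\lambda\beta}.
$$

Call a pair $i\ne j$ *strong* if $|A_{ij}|>\mu$.

> **Algorithm 2** (construction of the partition)
>
> 1. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1)$. Put $i$ in *bin* $\lfloor pu_i\rfloor$.
> 2. A *chain* is a sequence of indices in one bin, with increasing $u$, in which consecutive indices form strong pairs. The *depth* of $i$ is the number of indices in the longest chain ending at $i$.
> 3. Cut each set of indices with equal bin and depth into as few groups of size at most $q$ as possible. List the groups of each bin by increasing depth.
> 4. Draw an independent uniform sign $\zeta_c$ for each bin $c$, and reverse the list of that bin if $\zeta_c=-1$. Concatenate the lists in the order of the bins.

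The partition is drawn once and then kept fixed.

We use four known inequalities. All matrices are $n\times n$, and $C$ denotes absolute constants.

- **(P1)** [22] For fixed matrices $M_i$ and independent uniform signs $\zeta_i$, we have $\Pr(\|\sum\zeta_iM_i\|\ge s)\le2n\exp(-s^2/(2\nu))$. Here $\nu=\max\{\|\sum M_iM_i^\top\|,\|\sum M_i^\top M_i\|\}$.
- **(P2)** [22] For independent matrices $0\preceq X_i\preceq vI$ and $s\ge6\|\mathbb E\sum X_i\|$, we have $\Pr(\|\sum X_i\|\ge s)\le n2^{-s/v}$.
- **(P3)** [23] Let $H$ be symmetric with zero diagonal and columns $H_j$. Let $\Pi$ be diagonal with independent Bernoulli$(1/p)$ entries. For $s\ge\max\{2,2\log n\}$,
$$
\big(\mathbb E\|\Pi H\Pi\|^s\big)^{1/s}\le C\Big(s\max_{i,j}|H_{ij}|+\sqrt{s/p}\,\max_j\|H_j\|+\|H\|/p\Big).
$$
- **(P4)** [24] Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum c_i^2)$.

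The proofs below exclude $O(n\mathcal L^2)$ bad events. Each has probability at most $\exp(-C'\mathcal L)$, where $C'$ can be made arbitrarily large by increasing the constants $C$. We choose the constants so that the total probability is at most $\beta$.

Let $t$ range over the $O(\mathcal L)$ numbers $\lambda,2\lambda,4\lambda,\dots$ that do not exceed $\Lambda$. Put $R_t\triangleq(A+tI)^{-1/2}$. Then

$$
\rho\le3\max_t\sqrt t\,\|R_tKR_t\| . \tag{8}
$$

Indeed, for a unit vector $z$, choose $t$ with $t\le\|z\|_A^2<2t$. Then $|z^*Kz|\le\|R_tKR_t\|\,z^*(A+tI)z$, and $z^*(A+tI)z\le2\|z\|_A^2\le3\sqrt t\,\|z\|_A$.

Let $r_i$ denote the columns of $R_t$. We will use $v\ge1$ and

$$
\|R_t\|^2\le1/t,\qquad \|r_i\|^2\le v,\qquad \sum_kA_{ki}^2=(A^2)_{ii}\le\Lambda . \tag{9}
$$

**Lemma 5.** *Outside the bad events, $\sqrt t\,\|R_t\operatorname{sk}_u(A)R_t\|\le C\mathcal L^2\Lambda\sqrt v$ for every $t$.*

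**Proof.** Let $\Sigma_j$ be the diagonal matrix whose $i$-th entry is $+1$ or $-1$ according to whether the $j$-th binary digit of $u_i$ is $1$ or $0$. These signs are independent and uniform.

For a symmetric matrix $M$, let $M^{[j]}$ keep the entries $(i,k)$ for which $u_i$ and $u_k$ share their first $j$ digits. This is a block diagonal part of $M$, so $\|M^{[j]}\|\le\|M\|$. Looking at the first digit where two numbers differ, we find

$$
\operatorname{sk}_u(M)=\tfrac12\sum_{j\ge1}\big(\Sigma_jM^{[j-1]}-M^{[j-1]}\Sigma_j\big). \tag{10}
$$

Take $M=A-I$, so that $\|M\|\le\Lambda$ and $\operatorname{sk}_u(M)=\operatorname{sk}_u(A)$. Since $\Pr(M^{[j]}\ne0)\le n^22^{-j}$, outside one bad event only the first $C\mathcal L$ terms of (10) can be nonzero.

Fix $t$ and such an index $j$. The $i$-th column of $R_tM^{[j-1]}$ is

$$
y_i=\sum_{k\ne i}\xi_kA_{ki}\,r_k ,
$$

where, given $u_i$, the $\xi_k$ are independent Bernoulli variables with mean $2^{1-j}$. The columns of $R_tA$ have norm at most one, because $AR_t^2A\preceq A$. Hence $\|\mathbb Ey_i\|\le1+\sqrt v$.

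By (9), $\sum_kA_{ki}^2\|r_k\|^2\le\Lambda v$. This bounds both $\mathbb E\|y_i-\mathbb Ey_i\|^2$ and the sum $\sum c_k^2$ in (P4) for the function $\|y_i\|$. So, outside the bad events, $\|y_i\|^2\le C\mathcal L\Lambda v$ for all $i$.

Condition on the first $j-1$ digits, which determine the $y_i$. Then $R_t\Sigma_jM^{[j-1]}R_t=\sum_i(\Sigma_j)_{ii}\,r_iy_i^\top$ is a sum with independent signs. Its variance terms satisfy

$$
\Big\|\sum_i\|y_i\|^2r_ir_i^\top\Big\|\le\frac{C\mathcal L\Lambda v}t,\qquad 
\Big\|\sum_i\|r_i\|^2y_iy_i^\top\Big\|\le v\,\|R_tM^{[j-1]}\|^2\le\frac{\Lambda^2v}t .
$$

By (P1), its norm is at most $C\mathcal L\Lambda\sqrt{v/t}$ outside a bad event. Summing over $j$ in (10) proves the lemma. ∎

Identity (10) also applies to the binary digits of any integer ranks in $\{0,\dots,n-1\}$. This yields the familiar triangular truncation bound (compare [6]): for every ranking $\pi$ and every symmetric $M$,

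$$
\|\operatorname{sk}_\pi(M)\|\le\lceil\log_2n\rceil\,\|M\| . \tag{11}
$$

**Lemma 6.** *With probability at least $1-\beta$, Algorithm 2 produces at most $C\mathcal Lp$ groups, and one may take*

$$
\eta=C\mathcal L\sqrt{\frac\Lambda p},\qquad \chi=C\mathcal L^3\Big(\Lambda\sqrt v+\frac{\Lambda}{p\sqrt\lambda}\Big). \tag{12}
$$

**Proof.** *Number of groups.* By (9), each index belongs to fewer than $\Lambda/\mu^2=p$ strong pairs. So there are at most $np^{k-1}$ sequences of $k$ distinct indices whose consecutive pairs are strong. Each of them is a chain with probability $p^{1-k}/k!$. A chain of length $k$ therefore exists with probability at most $n/k!$. Outside a bad event, all depths are at most $C\mathcal L$, and there are at most $C\mathcal Lp+n/q$ groups.

*Coupling within groups.* Obtain $H$ from $A$ by setting the diagonal and the strong entries to zero. The strong entries of each row have absolute sum at most $\Lambda/\mu$. Hence $\|H\|\le\Lambda+\Lambda/\mu\le2p\mu$.

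Let $\Pi_c$ be the coordinate projection onto bin $c$. Apply (P3) with $s=C\mathcal L$, followed by Markov's inequality. Outside the bad events,

$$
\|\Pi_cH\Pi_c\|\le C\mathcal L\mu\qquad\text{for all }c. \tag{13}
$$

The two members of a strong pair in one bin have different depths, so no group contains a strong pair. Each block of $E$ is thus a principal submatrix of some $\Pi_cH\Pi_c$. This justifies the value of $\eta$.

*Effect of the order.* Obtain $u'$ from $u$ by reflecting the interval of each bin with $\zeta_c=-1$ about its midpoint. Then $u'$ has the same distribution as $u$, so Lemma 5 applies to $u'$.

The partition and $u'$ order two indices in the same way if they lie in different bins or form a strong pair. Reversing a bin reverses both orders within it. Consequently,

$$
K=\operatorname{sk}_{u'}(A)+\sum_c\zeta_cY_c ,
$$

where each $Y_c$ is skew-symmetric, is supported on bin $c$, and does not depend on the signs $\zeta$. Each $Y_c$ is a difference of two matrices of the form $\operatorname{sk}_\pi(\Pi_cH\Pi_c)$. By (11) and (13), $\|Y_c\|\le C\mathcal L^2\mu$.

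Applying (P2) to the sum of $r_ir_i^\top$ over the indices in bin $c$ gives, outside the bad events,

$$
\|\Pi_cR_t^2\Pi_c\|=\|R_t\Pi_cR_t\|\le C\Big(\frac1{p\lambda}+v\mathcal L\Big).
$$

The $Y_c$ have disjoint supports, so

$$
\Big\|\sum_cR_tY_cR_t^2Y_c^\top R_t\Big\|\le\frac{C\mathcal L^4\mu^2}t\Big(\frac1{p\lambda}+v\mathcal L\Big).
$$

Now condition on $u$ and apply (P1). Its two variance terms coincide by skew-symmetry. Outside the bad events,

$$
\sqrt t\,\Big\|\sum_c\zeta_cR_tY_cR_t\Big\|\le C\mathcal L^3\Big(\frac{\sqrt\Lambda}{p\sqrt\lambda}+\sqrt v\Big).
$$

Together with Lemma 5 and (8), this justifies the value of $\chi$. ∎

**Theorem 3.** *Assume (2) and $1\le q\le n/\Lambda$. Construct the partition by Algorithm 2, so that each iteration updates at most $q$ variables. With $\eta$ and $\chi$ from (12), set*

$$
\delta_1\triangleq\chi\sqrt\lambda+\eta,\qquad \delta_2\triangleq\chi\sqrt\lambda+6\eta^2 .
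$$

*With probability at least $1-\beta$, the following statements hold simultaneously for all $b$, all $g$, all $x^{(0)}\in\operatorname{dom}h$ and all $\epsilon\in(0,1)$.*

*(a) Single visits with $\delta=\delta_1$ reduce the optimality gap to at most $\epsilon$ times its initial value within*

$$
C\mathcal L^4\Big(\frac nq\,\Lambda\sqrt{\frac v\lambda}+\frac1\lambda\sqrt{\frac{\Lambda n}q}\,\Big)\log\frac2\epsilon\quad\text{iterations.}
$$

*(b) If $\delta_2\le\frac12$, double visits with $\delta=\delta_2$ do so within*

$$
C\mathcal L^4\Big(\frac nq\,\Lambda\sqrt{\frac v\lambda}+\frac\Lambda\lambda\Big)\log\frac2\epsilon\quad\text{iterations.}
$$

*If $\delta_2>\frac12$, the method in (a) already satisfies the bound in (b).*

**Proof.** On the event of Lemma 6, the stated parameters are admissible. Since $\delta\ge\chi\sqrt\lambda$, Theorem 1 holds with $1\le T\le34\delta/\lambda$. Thus $\lceil(T+1)\log(2/\epsilon)\rceil$ passes suffice, and each takes at most $C\mathcal Lp$ iterations. The total is at most $C\mathcal L\,(p\delta/\lambda)\log(2/\epsilon)$. By (12),

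$$
\frac{p\chi}{\sqrt\lambda}=C\mathcal L^3\Big(p\Lambda\sqrt{\frac v\lambda}+\frac\Lambda\lambda\Big),\qquad 
\frac{p\eta}\lambda=C\mathcal L\frac{\sqrt{\Lambda p}}\lambda,\qquad 
\frac{p\eta^2}\lambda=C\mathcal L^2\frac\Lambda\lambda .
$$

Both bounds follow, because $\Lambda\le p\le2n/q$. If $\delta_2>\frac12$, then $\eta\le\frac14+\eta^2\le\delta_2$. Hence $\delta_1\le2\delta_2$, which proves the last claim. ∎

**Remark 2.** In Theorem 2, the same values of $T$ apply if the variables in $\mathcal I$ are partitioned by Algorithm 2, run on the reduced Hessian.

## 5 Convergence Analysis: Lower Bounds

In this section $f(x)=\frac12x^\top Ax$.

### 5.1 Randomized Rule

We record a standard mean-iterate argument for comparison.

**Proposition 1.** *Let $A\succ0$ have unit diagonal, and let $g=0$. Draw the sets $S^r$ independently and uniformly among the subsets of size $q\le n/2$. Use the quadratic approximation with any constant $\tau$ and $\gamma$. If $x^0$ is an eigenvector for $\lambda_{\min}(A)$, then $\mathbb Ef(x^r)\le f(x^0)/4$ requires $r\ge n/(11q\lambda_{\min}(A))$.*

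**Proof.** Put $\omega=\gamma/\tau$, $\alpha=(q-1)/(n-1)\le\frac12$ and $y=Ax^r$. Then

$$
\mathbb E[f(x^{r+1})\mid x^r]-f(x^r)=\frac{q\omega}n\Big(-\|y\|^2+\frac\omega2\big((1-\alpha)\|y\|^2+\alpha\|y\|_A^2\big)\Big).
$$

This is nonnegative if $\omega\ge4$, so we may assume $\omega<4$. We have $\mathbb Ex^r=(1-\omega q\lambda_{\min}/n)^rx^0$. Jensen's and Bernoulli's inequalities then give $\mathbb Ef(x^r)\ge(1-8rq\lambda_{\min}/n)f(x^0)$. ∎

### 5.2 Cyclic Rule

**Theorem 4.** *Let $10\le v\le1/\lambda$. There is a matrix $A$ of order $n\le2/\lambda^2$ that satisfies (2) with $\Lambda=3$ and has the following property.*

*Fix any ordered partition into $m$ groups and any constant $\gamma\in(0,1]$. Fix any standard approximation functions on $\mathbb R\times\mathbb R^n$ for which $\partial^2\widetilde f_i/\partial x_i^2$ is continuous near the origin. Suppose that $N$ passes of cyclic PSCA reduce the gap by a factor of four, from every feasible point, whenever each $g_i$ is either zero or the indicator of $\{0\}$. Then*

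$$
N\ge\frac1{200}\Big(\sqrt{\frac v\lambda}+\frac1{\lambda\sqrt m}\Big).
$$

*In particular, if all groups have size at most $q$, these passes take at least*

$$
\frac1{200}\Big(\frac nq\sqrt{\frac v\lambda}+\frac1\lambda\sqrt{\frac nq}\,\Big)\quad\text{iterations.}
$$

**Proof.** *Step 1: two necessary inequalities.* Let $\tau_i>0$ be the value of $\partial^2\widetilde f_i/\partial x_i^2$ at the origin. Put

$$
\Gamma\triangleq\operatorname{diag}(\tau_i/\gamma),\qquad F\triangleq2\Gamma-B .
$$

An update changes an unconstrained variable by $-(Ax)_i/\Gamma_{ii}+o(\|x\|)$. Letting the starting point tend to zero shows that the linearized method satisfies the same hypothesis.

First fix all variables outside group $\ell$ at zero. The linearized pass is then $I-\Gamma_\ell^{-1}B_\ell$, where the subscript denotes the block of that group. Its eigenvalues must exceed $-1$, so $2\Gamma_\ell\succ B_\ell$. This holds for every group, and hence $F\succ0$.

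Next take $g=0$. The linearized pass is

$$
G=I-(\Gamma+L)^{-1}A,\qquad\text{where } 2(\Gamma+L)=A+F+K .
$$

The single-visit computation in Lemmas 1 and 2 gives $D\ge\frac12\langle Fd,d\rangle\ge0$. Thus $\|G\|_A\le1$, while $\|G^N\|_A\le\frac12$ by hypothesis. Summing the Neumann series yields $\|(I-G)^{-1}\|_A\le2N$, that is,

$$
\|A^{-1/2}(A+F+K)A^{-1/2}\|\le4N . \tag{14}
$$

Inequality (14) and the condition $F\succ0$ pass to each summand when $A$ is a direct sum. They are also preserved when $A$ and $\Gamma$ are multiplied by the same positive number. We may therefore treat the summands separately, before normalizing their diagonals.

Let $P$ be the orthogonal projection onto an eigenspace of $A$ with eigenvalue $t$. The skew-symmetric and symmetric parts of (14) give

$$
\|PKP\|\le4Nt,\qquad \frac{\operatorname{tr}(PF)}{\operatorname{tr}P}\le4Nt . \tag{15}
$$

*Step 2: a summand that forces $N\ge\frac1{100}\sqrt{v/\lambda}$.* Let $M$ be the least power of $3$ with $M\ge4/(\lambda v)$. Then $9\le M<12/(\lambda v)$.

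The variables of this summand are the edges of the complete graph on $M$ vertices. Identify the vertices with a vector space over $\mathbb F_3$. Its affine lines partition the edges into $M(M-1)/6$ triangles. Orient each triangle cyclically.

Let $Z$ be the signed edge–vertex incidence matrix. Then $P\triangleq ZZ^\top/M$ is an orthogonal projection of rank $M-1$, and $P_{ii}=2/M$. For distinct edges, $P_{ij}=\pm1/M$ if they meet and $P_{ij}=0$ otherwise. The sign is negative if they belong to the same triangle.

Let $U_{ij}=1$ if the edges $i$ and $j$ belong to the same triangle, including the case $i=j$, and let $U_{ij}=0$ otherwise. The cyclic orientation gives $UZ=0$. Define

$$
A\triangleq I-(1-t)P+4U,\qquad t\triangleq5\lambda .
$$

The eigenvalues of $A$ are $t$ on the range of $P$, and $1$ or $13$ elsewhere. Its diagonal is constant and lies in $[4.7,5]$. After normalization, the spectrum lies in $[\lambda,3]$, and the diagonal of the inverse is at most $5+2/(M\lambda)\le v$.

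Call a triangle *tied* if two of its edges lie in the same group. There are two cases.

Suppose that at least half of the triangles are tied. For distinct edges in the same group,

$$
P_{ij}F_{ij}=(1-t)P_{ij}^2-4P_{ij}U_{ij}\ge0 ,
$$

and this is at least $4/M$ if they share a triangle. All other terms of $\operatorname{tr}(PF)$ are nonnegative. Hence $\operatorname{tr}(PF)\ge\frac8M\cdot\frac{M(M-1)}{12}$, and (15) gives $4Nt\ge\frac23$.

Suppose instead that at least half of the triangles are not tied. Let $c\ne c'$ be vertices of an untied triangle, and label its edges $1,2,3$ cyclically. This is the only triangle that contains both $c$ and $c'$. Expanding the product gives

$$
\big|(Z^\top\operatorname{sk}_\pi(U)Z)_{cc'}\big|=\big|\operatorname{sign}(\pi_1-\pi_2)+\operatorname{sign}(\pi_2-\pi_3)+\operatorname{sign}(\pi_3-\pi_1)\big|=1 .
$$

There are $3(M-2)$ pairs of distinct edges that meet, with the first containing $c$ and the second containing $c'$. Therefore $|(Z^\top\operatorname{sk}_\pi(P)Z)_{cc'}|<3$, and so $|(Z^\top KZ)_{cc'}|\ge1$.

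This holds for at least $M(M-1)/2$ entries of $Z^\top KZ$, a matrix of rank at most $M-1$. Comparing the Frobenius and spectral norms, we get

$$
\|PKP\|=\|Z^\top KZ\|/M\ge1/\sqrt{2M}.
$$

In both cases $20N\lambda\ge1/\sqrt{2M}\ge\sqrt{\lambda v/24}$, which proves the claim of this step.

*Step 3: a summand that forces $N\ge1/(80\lambda\sqrt m)$.* Now let $M$ be a power of two with $2m\le M<4m$. Obtain $W$ from the symmetric Sylvester–Hadamard matrix of order $M$ by setting its diagonal to zero and dividing by $4\sqrt M$. Then $\|W\|\le\frac12$.

Let $s=\lceil1/\lambda\rceil\ge10$, and let $\Theta$ be the $s\times s$ matrix with all entries equal to $1/s$. Define

$$
P\triangleq I_M\otimes\Theta,\qquad A\triangleq I-(1-\lambda)P+W\otimes(I-\Theta).
$$

The eigenvalues of $A$ equal $\lambda$ on the range of $P$ and lie in $[\frac12,\frac32]$ elsewhere. Its diagonal is constant and lies in $[0.9,1]$. After normalization, the spectrum lies in $[\lambda,2]$, and the diagonal of the inverse is at most $2+1/(s\lambda)\le3$.

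If $i\ne j$ and $P_{ij}\ne0$, then $A_{ij}<0$, so $P_{ij}F_{ij}\ge0$. Hence $\operatorname{tr}(PF)\ge\operatorname{tr}(F)/s$.

Fix the second tensor index. The corresponding $M$ variables occupy at most $m\le M/2$ groups. They therefore contain at least $M/4$ disjoint pairs, each lying within one group. Since $F\succ0$, every such pair satisfies

$$
F_{ii}+F_{jj}\ge2|A_{ij}|\ge0.4/\sqrt M .
$$

Summing over the $s$ values of the second index gives $\operatorname{tr}F\ge s\sqrt M/10$. As $\operatorname{tr}P=M$, inequality (15) yields $4N\lambda\ge1/(10\sqrt M)\ge1/(20\sqrt m)$.

*Step 4: one matrix for all $m$.* Take the direct sum of the normalized matrix of Step 2 and the normalized matrices of Step 3, for all powers of two with $2\le M\le4/(\lambda v)$. Its order is at most $72/(\lambda v)^2+8s/(\lambda v)\le2/\lambda^2$.

If $m\le1/(\lambda v)$, the summand required in Step 3 is present, so both bounds hold. If $m>1/(\lambda v)$, then $1/(\lambda\sqrt m)<\sqrt{v/\lambda}$, and Step 2 suffices. The last assertion of the theorem follows from $m\ge n/q$. ∎

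## 6 Comparison of the Selection Rules

For the matrix of Theorem 4 and fixed $\beta$, we have $\mathcal L=O(\log(1/\lambda))$ and $\lambda_{\min}(A)\le2\lambda$. Theorems 3(a) and 4 therefore agree up to powers of $\log(1/\lambda)$.

The table gives the number of iterations needed to reduce the gap by a factor of four on this matrix. It assumes $q\le n/3$, takes the worst case over $g$ and the starting point, and counts complete passes for the cyclic rules.

| Rule | Iterations | For $v=10$, $q=\lfloor n\sqrt\lambda\rfloor$ |
|---|---|---|
| Uniform randomized, constant $\tau$ and $\gamma$ | $\Omega\big(\frac nq\cdot\frac1\lambda\big)$ | $\Omega(\lambda^{-3/2})$ |
| Cyclic, best choice allowed in Theorem 4 | $\widetilde\Theta\big(\frac nq\sqrt{\frac v\lambda}+\frac1\lambda\sqrt{\frac nq}\big)$ | $\widetilde\Theta(\lambda^{-5/4})$ |
| Method of Theorem 3(b) | $\widetilde O\big(\frac nq\sqrt{\frac v\lambda}+\frac1\lambda\big)$ | $\widetilde O(\lambda^{-1})$ |

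The three rules are thus separated by polynomial factors on a single family of matrices.

The improvement over the randomized rule requires $\Lambda^2\lambda v$ to be small, and choosing $\delta$ requires bounds on $\lambda$, $\Lambda$ and $v$. The constants and logarithmic factors have not been optimized, and no numerical experiments are reported. We have not proved a lower bound for double visits, and a global version of Theorem 3 for non-quadratic $f$ remains open.
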